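\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\Xr}{\mathbf{X}_{\mathrm r}}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Regression with marginal information:\\
the minimax cost of a small reference panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $s$-sparse regression vector in $\R^p$ from marginal statistics of $n$ individuals and a reference panel of $\nr$ others. This is the usual form of data from genome-wide association studies. In the error bound of Huang, Jiao, Liu and Yang, and in its sharpening by Li, Cai and Li, the panel contributes $s\log p/\nr$ to the squared error. These bounds therefore need more reference individuals than there are causal variants. We give a polynomial-time estimator for sub-Gaussian designs that replaces $s\log p$ by
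\[
\Psi\asymp\min\Big\{s\log\frac{ep}{s},\ \ k^2\log\Big(e+\frac{s\log(ep/s)}{k^2}\Big)+k\log p\Big\},
\]
where $k\le p$ is the effective number of variables correlated with any one variable. The estimator need not know $k$, $s$ or the correlation pattern. A lower bound matches this rate, including the logarithms, for all $s,k\ge2$ and all panel sizes when heritability is bounded away from one. For bounded $k$, a panel with $\nr\gg\log p$ is enough, whatever the number of causal variants.
\end{abstract}
\noindent Keywords: summary statistics, reference panel, linkage disequilibrium, minimax rate.

\section{Introduction}

Let a response $Y$ depend on predictors $X=(X_1,\dots,X_p)^T$ through the linear model
\begin{equation}\label{model}
Y=X^T\beta^*+\epsilon,
\end{equation}
where $X$ has mean zero and covariance matrix $\Sigma$. A study records $n$ observations $(\bfX,\bfy)$ but releases only the marginal statistics $\ty=\bfX^T\bfy/n$. These estimate $\Sigma\beta^*$. To recover $\beta^*$, the analyst has to learn about $\Sigma$ from a separate $\nr\times p$ sample $\Xr$ of predictors, called the reference panel.

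In genome-wide association studies (GWAS) the two samples have very different sizes. Huang, Jiao, Liu and Yang \cite{HJLY} analyze studies of up to several hundred thousand individuals with a panel of $379$. Their method, regression with marginal information (REMI), is a Lasso whose Gram matrix comes from the panel. Let $\cA$ index $s$ large coefficients, and suppose that those in $\cI=\cA^c$ are at most $2\sigma_\epsilon\sqrt{\log p/n}$ in size, where $\sigma_\epsilon$ is the noise level. Let $C_2$ bound the $\ell_1$ norms of the columns of $\Sigma$. Under a restricted eigenvalue condition on the panel, Theorem 1 of \cite{HJLY} gives, for the REMI estimator $\widehat\beta^{\mathrm c}$,
\begin{equation}\label{old}
\|\widehat\beta^{\mathrm c}-\beta^*_\cA\|_2^2\lesssim
\big\{\|\beta^*\|_1^2+(1+C_2^2)\sigma_\epsilon^2\big\}\frac{s\log p}{n}
+\|\beta^*_\cA\|_1^2\,\frac{s\log p}{\nr}.
\end{equation}
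A polygenic trait can have $s$ in the thousands. If $s>\nr$, the last term exceeds the error of the zero estimator, and the restricted eigenvalue condition fails because the panel has rank at most $\nr$.

Related work falls into three groups. (a) \emph{Regression with a reference panel.} Mak et al.\ \cite{Mak} proposed the closely related lassosum. The best general bound known to us is due to Li, Cai and Li \cite[Theorems 2.1 and 2.2]{LCL}. For Gaussian designs with bounded eigenvalues, $s$-sparse $\beta^*$, $\E Y^2\asymp1$ and $s\log p\ll\min(n,\nr)$, they obtain the rate
\begin{equation}\label{lcl}
(\sigma_\epsilon^2+\|\beta^*\|_2^2)\frac{s\log p}{n}+\|\beta^*\|_2^2\,\frac{s\log p}{\nr},
\end{equation}
with a lower bound for the worst case over all such $\Sigma$. Knight and Duan \cite{KD} treat several traits and overlapping samples, and Su et al.\ \cite{Su} compute risks in proportional asymptotics. (b) \emph{Sparse covariance matrices.} If $\Sigma$ has $k$ nonzero entries per row, thresholding has squared spectral error $k^2\log p/\nr$ \cite{BL}, which Cai and Zhou \cite{CZ} prove optimal under growth conditions. Thresholded matrices were used inside the one-sample Lasso by Jeng and Daye \cite{JD}. Doing the same with the panel is a routine way to a panel term of order $k^2\log p/\nr$, when this is small. (c) \emph{Linear functionals.} Collier, Comminges and Tsybakov \cite{CCT} show that the sum of the entries of a $k$-sparse Gaussian mean in $\R^d$ has minimax squared error of order $k^2\log(1+d/k^2)$. Xie and Huang \cite{XH} handle general loadings, using thresholds that depend on the loadings.

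Three questions remain. First, for which $\Sigma$ can the panel be much smaller than $s\log p$? Second, what is then the optimal error? Lower bounds for estimating $\Sigma$ do not settle this, because $\Sigma$ is a nuisance parameter and $\ty$ carries information about it. Third, can the optimum be reached efficiently without knowing the structure of $\Sigma$? We answer these questions in terms of one parameter, the effective degree of $\Sigma$. The resulting rate is never worse than \eqref{lcl} or the thresholding rate, and it can be of smaller order than both.

Section~\ref{sec:model} gives the assumptions and Section~\ref{sec:alg} the estimator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:ex} evaluates them in examples. All proofs are in the Appendix.

\section{The model}\label{sec:model}

\subsection{Marginal information and a reference panel}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $v_J$ for $v$ with the entries outside $J$ set to zero. Put $\|v\|_{(s)}=\max_{|J|\le s}\|v_J\|$, which is a norm. The map $\mathcal T_s$ keeps $s$ entries of largest magnitude and sets the others to zero; it is the identity if $s\ge p$. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. Throughout, $p\ge2$.

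\medskip\noindent\textbf{Condition A.}
The study consists of $n$ independent copies of $(X,Y)$ from \eqref{model}, with $\E X=0$ and $\E[X\epsilon]=0$. The rows of $\Xr$ are independent copies of $X$, independent of the study. For known $K\ge1$ and $\phi>0$, and some $\tau>0$,
\[
\|v^TX\|_{\psi_2}\le K\|v\|\quad(v\in\R^p),\qquad \Sigma\succeq\phi I,\qquad \|Y\|_{\psi_2}\le\tau .
\]

If $\|\epsilon\|_{\psi_2}\le\sigma_\epsilon$, one may take $\tau=\sigma_\epsilon+K\|\beta^*\|$. Jensen's inequality gives $\|\Sigma\|\le K^2\log2$, so $\kappa:=K^2/\phi>1$.

\subsection{The effective degree in GWAS}

Correlation between genetic variants, or linkage disequilibrium, is mostly local. We measure its extent by any number $k\ge1$ such that
\begin{equation}\label{degree}
\max_{i}\sum_{j=1}^p\min\{1,\sqrt{\nr}\,|\Sigma_{ij}|\}\le k,
\end{equation}
and call $k$ an \emph{effective degree}. This is a capped-$\ell_1$ measure of the kind used for precision matrices in \cite{RSZZ}. It does not restrict $\Sigma$, since $k=p$ always qualifies. So does the largest number of nonzero entries in a row.

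For a confidence parameter $u\ge1$ and an integer $1\le s\le p$, define
\begin{equation}\label{psi}
H_s=s\Big(\log\frac{ep}{s}+u\Big),\qquad
\Psi_{s,k}=\min\Big\{H_s,\ k^2\log\Big(e+\frac{H_s}{k^2}\Big)+k(\log p+u)\Big\}.
\end{equation}
Since $s\log(ep/s)$ increases on $[1,p]$, we have $\log p+u\le\Psi_{s,k}\le H_s\le p(1+u)$.

\section{Algorithm and Practical Issues}\label{sec:alg}

\subsection{Algorithm}

REMI minimizes a penalized empirical version of $\beta^T\Sigma\beta-2\beta^T\ty$. A gradient step for this criterion involves $\Sigma$ only through one product $\Sigma v$. We estimate each such product directly, from rows of the panel that have not been used before.

\medskip\noindent\textbf{Algorithm 1} (input $\ty,\Xr,s,u$).
\begin{enumerate}
\item Put $c_\kappa=1+\lceil\kappa^2\rceil$, $q=1-\kappa^{-2}$ and $N_t=\lfloor(1-q)q^{t-1}\nr/2\rfloor$. Let $T$ be the largest $t\ge1$ with $N_t\ge\log p+u+t$, or $0$ if there is none. Assign two batches of $N_t$ panel rows to each $t\le T$, all disjoint. This is possible because $\sum_t2N_t\le\nr$.
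\item Let $\Pi$ be the projection onto the centered Euclidean ball of radius $R=\|\ty\|_{(s)}/\phi$. Set $b_T=0$.
\item For $t=T,T-1,\dots,1$, compute an estimate $\widehat g_t$ of $\Sigma b_t$ by Algorithm 2, using the batches assigned to $t$ and confidence parameter $u+t$. Set
\[
b_{t-1}=\Pi\,\mathcal T_{c_\kappa s}\big(b_t+K^{-2}(\ty-\widehat g_t)\big).
\]
\item Return $\widehat\beta^{(s)}=b_0$.
\end{enumerate}

The index runs downward, so the last steps receive the largest batches. This outer loop is built from known ideas: iterative hard thresholding with an enlarged support \cite{JTK,SL}, and geometrically growing batches \cite{ZYF}. The improvement in rate comes from the next subsection.

\subsection{Reference panel}

The first batch decides which entries of each row of $\Sigma$ to keep. The second estimates their weighted sum.

\medskip\noindent\textbf{Algorithm 2} (input $v,s,u$ and two batches of $N$ rows).
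Return $0$ if $v=0$. Otherwise run the following steps on $v/\|v\|$ and multiply the output by $\|v\|$. Thus $\|v\|=1$ below.
\begin{enumerate}
\item Put $\nu=2K^2/\sqrt N$, $G=\lceil\log_2p\rceil$ and $\lambda=2\sqrt{u+3\log p}$. Let $Z$ and $Z'$ be the empirical second-moment matrices of the two batches, divided by $\nu$.
\item For each row $i$ and level $l=1,\dots,G$, put $a_l=\sqrt{12l}$ and
\[
M_i^l(g)=\{j:\ |Z_{ij}|>1+a_l+\lambda2^g|v_j|\},\qquad g=0,\dots,G.
\]
Let $g_{il}$ be the smallest $g<G$ with $\|v_{M_i^l(g)}\|^2>2\cdot4^{-g}$, or $G$ if there is none. Set $M_i^l=M_i^l(g_{il})$. Also set $M_i^0=\{1,\dots,p\}$.
\item For $l=0,\dots,G$, define $f^l\in\R^p$ by $f^l_i=\sum_{j\in M_i^l}Z'_{ij}v_j$.
\item Let $\widehat l$ be the largest $l$ such that $\|f^l-f^{l'}\|_{(s)}\le10\sqrt{H_s}\,e^{-l'}$ for all $l'\le l$. Return $\nu f^{\widehat l}$.
\end{enumerate}

As in \cite{CCT}, the threshold $a_l$ may lie well below $\sqrt{\log p}$, so many null entries are kept. They do little harm where $|v_j|$ is small. The term $\lambda2^g|v_j|$ protects the large coordinates of $v$. Its slope is chosen row by row, by a step-up rule in the spirit of \cite{BH}. Step 4 is Lepski's method \cite{Lep}.

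Only the columns in the support of $v$ are needed. For fixed $\kappa$, Algorithm 1 therefore takes $O\{ps(\nr+T\log^2p)\}$ operations, with $T=O(\log\nr)$. For Gaussian designs the Gram matrix $\Xr^T\Xr$ is enough: any $\nr\times p$ matrix with that Gram matrix, multiplied on the left by a uniformly random orthogonal matrix, has the law of $\Xr$.

\subsection{Choice of the regularization parameter $s$}\label{sec:tune}

Suppose that $\tau$ is known. Set aside $\lfloor\nr/2\rfloor$ panel rows and let $\widehat\Sigma_{\mathrm v}$ be their second-moment matrix. Compute $\widehat\beta^{(1)},\dots,\widehat\beta^{(p)}$ from $\ty$ and the other rows. With $L(b)=b^T\widehat\Sigma_{\mathrm v}b-2b^T\ty$, choose
\begin{equation}\label{select}
\widehat s\in\arg\min_{1\le s\le p}\big\{L(\widehat\beta^{(s)})+\mathrm{pen}(s)\big\},
\qquad \mathrm{pen}(s)=64\kappa c_\kappa\tau^2H_s/n .
\end{equation}
Like the BIC rule in \cite{HJLY}, this requires no individual-level responses.

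\section{Theoretical properties}\label{sec:theory}

We first bound the estimation and prediction errors. In Theorems~\ref{main} and \ref{adapt}, $C$ depends only on $K$ and $\phi$, the vector $\beta^*$ is arbitrary, and $k$ is any effective degree of $\Sigma$.

\begin{theorem}\label{main}
Assume Condition A. Let $1\le u\le n$, $\nr\ge1$ and $1\le s\le p$. Fix a set $\cA$ with $|\cA|\le s$, let $\cI=\cA^c$, and put
\[
\mathcal R=\tau^2\frac{H_s}{n}+\|\Sigma\beta^*_\cI\|_{(s)}^2
+\|\beta^*_\cA\|^2\min\Big\{1,\frac{\Psi_{s,k}}{\nr}\Big\}.
\]
(i) With probability at least $1-5e^{-u}$,
\[
\|\widehat\beta^{(s)}-\beta^*_\cA\|^2\le C\mathcal R .
\]
(ii) Let $\bfX_{\mathrm{new}}$ consist of $n_{\mathrm{new}}$ further independent copies of $X$. With probability at least $1-6e^{-u}$,
\[
\|\bfX_{\mathrm{new}}(\widehat\beta^{(s)}-\beta^*_\cA)\|^2/n_{\mathrm{new}}\le C(1+u/n_{\mathrm{new}})\,\mathcal R .
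\]
\end{theorem}

\begin{rem}
Take $u\asymp\log p$. Under the weak sparsity assumption of \cite{HJLY},
$\|\Sigma\beta^*_\cI\|_{(s)}^2\le4C_2^2\sigma_\epsilon^2s\log p/n$.
So $\mathcal R$ is at most a constant times \eqref{old}, and at most a constant times \eqref{lcl} when $\beta^*_\cI=0$. Its panel term is of strictly smaller order than theirs whenever $k^2=o(s\log p)$ and $k=o(s)$. Part (ii) also avoids the factor $1+s^2(\sqrt{\log p/\nr}+\sqrt{\log p/n_{\mathrm{new}}})$ in the prediction bound of \cite{HJLY}.

The theorem concerns a new estimator, not the REMI Lasso. As in \cite{LCL}, the panel is independent of the study, and the eigenvalue condition is placed on $\Sigma$ and not on the panel. The proof uses the bound $v^T\Sigma v\ge\phi\|v\|^2$ only for $(2c_\kappa+1)s$-sparse $v$.
\end{rem}

The sparsity level need not be known either.

\begin{theorem}\label{adapt}
Assume Condition A, $1\le u\le n$ and $\nr\ge70\kappa^2(\log p+u)$. With probability at least $1-11e^{-u}$, the estimator of Section~\ref{sec:tune} satisfies
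\[
\|\widehat\beta^{(\widehat s)}-\beta^*\|^2\le C\min_{1\le s\le p}
\Big[\|\beta^*-\mathcal T_s\beta^*\|^2+\tau^2\frac{H_s}{n}
+\|\beta^*\|^2\min\Big\{1,\frac{\Psi_{s,k}}{\nr}\Big\}\Big].
\]
\end{theorem}

For the lower bound, let $\Theta(s,k,B,\sigma)$ be the following class of models. The design is $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal, eigenvalues in $[1/2,3/2]$ and at most $k$ nonzero entries per row. The vector $\beta^*$ is $s$-sparse with $\|\beta^*\|\le B$. The noise is centered Gaussian, independent of $X$, with variance at most $\sigma^2$.

\begin{theorem}\label{lower}
Let $p\ge512$, let $s,k\in\{2,\dots,p\}$ and $0<B\le\sigma$, and take $u=3$ in \eqref{psi}. There is an absolute constant $c>0$ such that, for all $n,\nr\ge1$,
\[
\inf_{\widehat\beta}\ \sup_{\Theta(s,k,B,\sigma)}\Prob\Big(\|\widehat\beta-\beta^*\|^2\ge
c\min\Big\{B^2,\ \sigma^2\frac{H_s}{n}+B^2\frac{\Psi_{s,k}}{\nr}\Big\}\Big)\ge\frac12 .
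\]
The infimum is over all estimators based on $(\ty,\bfy,\Xr)$.
\end{theorem}

\begin{rem}\label{rem:minimax}
This class satisfies Condition A with $K=2$, $\phi=1/2$ and $\tau^2=7\sigma^2$. For $n\ge3$, either $\widehat\beta^{(s)}$ or the zero estimator attains the displayed rate over the class with probability at least $3/4$. It is therefore the minimax rate. The condition $B\le\sigma$ corresponds to heritability bounded away from one. By inclusion of classes, it can be relaxed to $B\le C'\sigma$ with $c$ depending on $C'$.

The proof also gives the lower bound $cB^2\min(1,H_s/\nr)$ over matrices with $C_2\le3/2$ and unrestricted degree. So, for effects bounded in $\ell_2$, a bound on $C_2$ alone does not permit a smaller panel.
\end{rem}

\section{Examples}\label{sec:ex}

The table gives the order of the panel term, multiplied by $\nr/\|\beta^*\|^2$, for fixed $u$. By Theorems~\ref{main} and \ref{lower}, this term can be made $o(\|\beta^*\|^2)$ in the worst case exactly when $\nr$ is of larger order than the last column.

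\begin{center}\small
\begin{tabular}{lllll}
\toprule
$s$ & $k$ & Bound \eqref{lcl} & Thresholding & $\Psi_{s,k}$\\
\midrule
any & $O(1)$ & $s\log p$ & $\log p$ & $\log p$\\
$p^{1/2}$ & $p^{1/10}$ & $p^{1/2}\log p$ & $p^{1/5}\log p$ & $p^{1/5}\log p$\\
$\log p$ & $\log^{1/2}p$ & $\log^2p$ & $\log^2p$ & $\log^{3/2}p$\\
$p^{1/2}$ & $p^{1/4}$ & $p^{1/2}\log p$ & $p^{1/2}\log p$ & $p^{1/2}\log\log p$\\
any & $p$ & $s\log p$ & $p^2\log p$ & $s\log(ep/s)$\\
\bottomrule
\end{tabular}
\end{center}

Exact zeros are not needed for the upper bound. Suppose that $|\Sigma_{ij}|\le\varrho^{|i-j|}$ in some unknown ordering of the variables, with $\varrho<1$ fixed. Then \eqref{degree} holds with $k=O(\log(e\nr))$, and the panel term is $O\{\|\beta^*\|^2\log^2(e\nr)\log p/\nr\}$ for every $s$.

One can also ask when the panel stops affecting the rate. Let $B\asymp\sigma$ and $H_s\le n$. The bound \eqref{lcl} calls for $\nr\gtrsim n$. The exact requirement is $\nr\gtrsim n\Psi_{s,k}/H_s$, which is $\nr\gtrsim n/s$ for bounded $k$ and $s\le\sqrt p$.

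\section{Discussion}

Huang et al.\ asked why a small reference panel can serve a very large regression. The results above answer this in the minimax sense. Up to logarithms, the required panel size is $\min(s,k^2)$, so it stops growing with the number of causal variants once that number exceeds the square of the effective degree.

The results concern rates, and we report no numerical study. The constants in the algorithms were chosen for the proofs and would need calibration for panels of a few hundred individuals. We have not optimized the dependence on $\kappa$, which matters when variants are almost collinear. Panels drawn from a different population are not covered.

\section*{Appendix}

Call a random vector $\xi$ \emph{standard on an event $\cE$} if $\E[e^{t^T\xi}\one_\cE]\le e^{\|t\|^2/2}$ for all $t$. Its coordinates may be dependent. The first two lemmas supply the concentration bounds that we use.

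\begin{lemma}\label{prod}
Let $(x_i,w_i)$, $i\le N$, be independent copies of $(x,w)\in\R^p\times\R$, where $\|w\|_{\psi_2}\le\tau$ and $\|v^Tx\|_{\psi_2}\le K$ for all unit $v$. Then
\[
\xi=\frac1{2K\tau\sqrt N}\sum_{i=1}^N(w_ix_i-\E[wx])
\]
is standard on $\cE=\{\sum_iw_i^2\le2N\tau^2\}$, and $\Prob(\cE^c)\le e^{-N}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{prod}.}
Rescale so that $K=\tau=1$. Markov's inequality gives $\Prob(\cE^c)\le2^Ne^{-2N}\le e^{-N}$. Write $t=2\sqrt N\mu v$ with $\|v\|=1$ and $\mu\ge0$, and put $V_i=w_iv^Tx_i$. We must show that $\E[e^{\mu\sum_i(V_i-\E V_i)}\one_\cE]\le e^{2N\mu^2}$.

Since $|V_i|\le\{w_i^2+(v^Tx_i)^2\}/2$, we have $\E e^{|V_i|}\le2$ and $\E|V_i|\le\log2$. If $\mu\le1$, then $e^{\mu V_i}\le1+\mu V_i+\mu^2(e^{|V_i|}-1)$, so $\E e^{\mu(V_i-\E V_i)}\le e^{\mu^2}$, which suffices. If $\mu>1$, use $\mu V_i\le(v^Tx_i)^2+\mu^2w_i^2/4$. The expectation is then at most $2^N\exp(N\mu^2/2+N\mu\log2)\le e^{2N\mu^2}$. \hfill$\Box$

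\begin{lemma}\label{conc}
Let $\xi\in\R^p$ be standard on $\cE$. Fix $v\in\R^p$, $a\ge0$ and $\rho,U>0$. For each statement below, the probability that $\cE$ occurs and the statement fails is at most $e^{-U}$.
\begin{itemize}
\item[(a)] $\|\xi\|_{(s)}^2\le4s\{\log(ep/s)+U\}$ for all $1\le s\le p$. Here it is enough that each coordinate of $\xi$ be standard on $\cE$.
\item[(b)] $\sum_j|v_j\xi_j|\le2\|v\|_1+3\sqrt U\|v\|$.
\item[(c)] The set $F=\{j:|\xi_j|\ge a+\rho|v_j|\}$ satisfies $\|v_F\|^2\le\sqrt2e^{-a^2/4}\|v\|^2+4U/\rho^2$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{conc}.}
For an independent standard normal vector $g$ we have $e^{\|\xi_J\|^2/4}=\E_ge^{g_J^T\xi/\sqrt2}$. Hence
\begin{equation}\label{sq}
\E[e^{\|\xi_J\|^2/4}\one_\cE]\le\E e^{\|g_J\|^2/4}=2^{|J|/2}.
\end{equation}

(a) By \eqref{sq} with $|J|=1$ and Markov's inequality, we may assume that $\sum_je^{\xi_j^2/4}\le pe^{1+U}$. Jensen's inequality over the $s$ largest coordinates gives $\exp\{\|\xi\|_{(s)}^2/(4s)\}\le pe^{1+U}/s$.

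For the other parts, suppose that $0\le h_j(z)\le c_je^{z^2/4}$. Expanding the product and applying \eqref{sq} to each term gives
\begin{equation}\label{expand}
\E\Big[\one_\cE\prod_j\{1+h_j(\xi_j)\}\Big]\le\prod_j(1+\sqrt2c_j).
\end{equation}

(b) For $\mu>0$, take $h_j(z)=e^{\mu|v_jz|}-1\le\mu|v_jz|e^{\mu|v_jz|}$. Since $\mu|v_jz|\le z^2/8+2\mu^2v_j^2$ and $|z|\le\sqrt2e^{z^2/8}$, we may take $c_j=\sqrt2\mu|v_j|e^{2\mu^2v_j^2}$. As $1+xe^y\le e^{x+y}$ for $x,y\ge0$, the right side of \eqref{expand} is at most $\exp(2\mu\|v\|_1+2\mu^2\|v\|^2)$. For $v\ne0$, apply Markov's inequality with $\mu=\sqrt{U/2}/\|v\|$.

(c) Take $h_j(z)=(e^{\rho^2v_j^2/4}-1)\one\{|z|\ge a+\rho|v_j|\}$. Where $h_j\neq0$ we have $z^2\ge a^2+\rho^2v_j^2$. Since $1-e^{-x}\le x$, we may take $c_j=e^{-a^2/4}\rho^2v_j^2/4$. Then \eqref{expand} gives
\[
\E[\one_\cE\,e^{\rho^2\|v_F\|^2/4}]\le\exp\{\sqrt2e^{-a^2/4}\rho^2\|v\|^2/4\},
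\]
and Markov's inequality finishes the proof. \hfill$\Box$

\medskip
The next lemma is the main step of the upper bound.

\begin{lemma}\label{key}
Assume Condition A and \eqref{degree}. Fix $v\in\R^p$ and $u\ge1$, and let $\log p+u\le N\le\nr$. With probability at least $1-5e^{-u}$, the output $\widehat g$ of Algorithm 2 satisfies
\[
\|\widehat g-\Sigma v\|_{(s)}^2\le C_0K^4\|v\|^2\,\Psi_{s,k}/N,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{key}.}
Assume $\|v\|=1$ and write $H=H_s$ and $\theta=\Sigma/\nu$. Let $\xi_i$ and $\xi_i'$ be the $i$th rows of $Z-\theta$ and $Z'-\theta$. Apply Lemma~\ref{prod} with $w=X_i$ for each $i$. All $\xi_i$ are then standard on one event $\cE$ determined by the first batch, and all $\xi'_i$ on one event $\cE'$ determined by the second. Each event fails with probability at most $pe^{-N}\le e^{-u}$.

Define
\[
S_i=\{j:|\theta_{ij}|>1\},\qquad \pi_i=\|v_{S_i}\|\le1,\qquad
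\delta_i=\sum_j\min(1,|\theta_{ij}|)|v_j| .
\]
The symmetric matrix with entries $\min(1,|\theta_{ij}|)$ has row sums at most $k$ by \eqref{degree}, and hence spectral norm at most $k$. Therefore
\begin{equation}\label{sums}
\sum_i\pi_i^2\le k,\qquad\sum_i\delta_i^2\le k^2 .
\end{equation}

\emph{Step 1: the selected sets have small weight.}
Put $U=\lambda^2/4=u+3\log p$ and $\varepsilon_l=\sqrt2e^{-3l}$. If $j\in M_i^l(g)\setminus S_i$, then $|\xi_{ij}|\ge a_l+\lambda2^g|v_j|$. Lemma~\ref{conc}(b,c) therefore gives
\begin{equation}\label{good}
\sum_{j\in S_i}|v_j\xi_{ij}|\le2\|v_{S_i}\|_1+\tfrac32\lambda\pi_i,\qquad
\|v_{M_i^l(g)}\|^2\le\pi_i^2+\varepsilon_l+4^{-g}
\end{equation}
for all $i$, $1\le l\le G$ and $0\le g\le G$. There are $p\{1+G(G+1)\}\le p^3$ statements here, so they all hold on $\cE$ outside an event of probability at most $e^{-u}$. If $g_{il}<G$, the selection rule gives $4^{-g_{il}}<\|v_{M_i^l}\|^2/2$. Whether or not $g_{il}<G$, it follows that
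\begin{equation}\label{weight}
\|v_{M_i^l}\|^2\le2\pi_i^2+2\varepsilon_l+4^{-G}.
\end{equation}

\emph{Step 2: the discarded entries.}
Fix $i$ and $l\ge1$. Write $M(g)=M_i^l(g)$ and $z_j=(|Z_{ij}|-1-a_l)_+$. The sets $M(g)$ decrease in $g$. If $j\notin M(0)$, then $z_j\le\lambda|v_j|$. If $j\in M(g)\setminus M(g+1)$, then $z_j\le\lambda2^{g+1}|v_j|$. Also $\|v_{M(g)}\|^2\le2\cdot4^{-g}$ for $g<g_{il}$, by the choice of $g_{il}$. Hence
\[
\sum_{j\in S_i\setminus M_i^l}z_j|v_j|
\le\lambda\pi_i^2+\sum_{g\ge0}\lambda2^{g+1}\min(\pi_i^2,2\cdot4^{-g})\le13\lambda\pi_i .
\]
In the last step, the terms with $2^g\pi_i\le1$ add up to at most $4\lambda\pi_i$ and the others to at most $8\lambda\pi_i$. Now use $|\theta_{ij}|\le1+a_l+z_j+|\xi_{ij}|$ on $S_i$, and $|\theta_{ij}|=\min(1,|\theta_{ij}|)$ off $S_i$. With \eqref{good}, this gives
\[
\Big|\sum_{j\notin M_i^l}\theta_{ij}v_j\Big|\le(a_l+3)\delta_i+15\lambda\pi_i .
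\]
By \eqref{sums}, the vector of these $p$ quantities has norm at most $7k\sqrt l+15\lambda\sqrt k$.

\emph{Step 3: the noise in the second batch.}
Put $\eta_i^l=v_{M_i^l}^T\xi_i'/\|v_{M_i^l}\|$, with $0/0=0$. Then
\[
f_i^l-(\theta v)_i=\|v_{M_i^l}\|\,\eta_i^l-\sum_{j\notin M_i^l}\theta_{ij}v_j .
\]
Given the first batch, each $\eta_i^l$ is standard on $\cE'$. Apply Lemma~\ref{conc}(a) to $\eta^l$ with $U=u+l$. On $\cE'$, outside an event of probability at most $\sum_{l\ge0}e^{-u-l}\le2e^{-u}$, we have for all $0\le l\le G$
\[
\|\eta^l\|_{(s)}^2\le4(1+l)H,\qquad\|\eta^l\|_\infty^2\le4\{\log(ep)+u+G\}\le2\lambda^2 .
\]
For $l\ge1$, \eqref{sums}, \eqref{weight} and $p4^{-G}\le1$ now give
\[
\big\|(\|v_{M_i^l}\|\eta_i^l)_{i\le p}\big\|_{(s)}^2
\le(2k+1)2\lambda^2+8\varepsilon_l(1+l)H\le6k\lambda^2+12e^{-2l}H .
\]
Put $\mathcal B_0=0$ and $\mathcal B_l=7k\sqrt l+18\lambda\sqrt k$ for $l\ge1$. Nothing is discarded at level $0$. So, with probability at least $1-5e^{-u}$,
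\begin{equation}\label{levels}
\|f^l-\theta v\|_{(s)}\le4\sqrt He^{-l}+\mathcal B_l,\qquad0\le l\le G .
\end{equation}

\emph{Step 4: the choice of level.}
Let $l_*$ be the largest $l\le G$ with $\mathcal B_l\le\sqrt He^{-l}$. For $l\le l_*$, the right side of \eqref{levels} is at most $5\sqrt He^{-l}$. So $l_*$ passes the test in Algorithm 2, $\widehat l\ge l_*$, and
\[
\|f^{\widehat l}-\theta v\|_{(s)}\le15\sqrt He^{-l_*}\le15\sqrt H .
\]
Since $\sqrt He^{-G}\le\sqrt{(1+u)/p}<\mathcal B_G$, we have $l_*<G$, and therefore $\sqrt He^{-l_*}\le e\mathcal B_{l_*+1}$. If $l_*\ge1$, then $k\le\mathcal B_{l_*}\le\sqrt He^{-l_*}$. In every case, then, $l_*+1\le2\log(e+H/k^2)$. Thus $\mathcal B_{l_*+1}^2$ is at most an absolute constant times $k^2\log(e+H/k^2)+k(\log p+u)$. Multiplying the squared error by $\nu^2=4K^4/N$ completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{main}.}
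(i) We have $\E[XY]=\Sigma\beta^*$. By Lemmas~\ref{prod} and \ref{conc}(a), with probability at least $1-e^{-n}-e^{-u}\ge1-2e^{-u}$,
\begin{equation}\label{marg}
\|\ty-\Sigma\beta^*\|_{(s')}^2\le16K^2\tau^2H_{s'}/n\qquad\text{for all }1\le s'\le p .
\end{equation}
Write $b^*=\beta^*_\cA$, $\Psi=\Psi_{s,k}$ and $\zeta=\|\ty-\Sigma b^*\|_{(s)}$. By \eqref{marg}, $\zeta^2\le C\mathcal R$. Since $\phi\|b^*\|\le\|\Sigma b^*\|_{(s)}\le K^2\|b^*\|$,
\begin{equation}\label{radius}
\|b^*\|-\zeta/\phi\le R\le\kappa\|b^*\|+\zeta/\phi .
\end{equation}
If $\Psi>\nr$, the claim follows from $\|b_0-b^*\|\le R+\|b^*\|$. Assume from now on that $\Psi\le\nr$.

The iterate $b_t$ is independent of the batches assigned to $t$, so Lemma~\ref{key} applies conditionally on $b_t$. Replacing $u$ by $u+t$ multiplies $\Psi$ by at most $1+t$. Also $\|b_t\|\le R$, and $N_t\ge(1-q)q^{t-1}\nr/4$ for $t\le T$. Outside an event of probability at most $\sum_{t\ge1}5e^{-u-t}\le3e^{-u}$, we obtain
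\begin{equation}\label{grad}
\|\widehat g_t-\Sigma b_t\|_{(s)}\le CR\,q^{-(t-1)/2}\sqrt{(1+t)\Psi/\nr},\qquad1\le t\le T .
\end{equation}

Consider one step. Put $z=b_t+K^{-2}(\ty-\widehat g_t)$, let $S$ be the index set kept by $\mathcal T_{c_\kappa s}$, and let $J=S\cup\cA\cup\mathrm{supp}(b_t)$. Then $|J|\le(2c_\kappa+1)s$. If $c_\kappa s<p$, the set $S\setminus\cA$ has at least $\kappa^2s$ elements, and each entry of $z$ on it is at least as large in magnitude as each entry on $\cA\setminus S$. Hence $\|z_{\cA\setminus S}\|\le\kappa^{-1}\|z_{S\setminus\cA}\|=\kappa^{-1}\|(z-b^*)_{S\setminus\cA}\|$. This also holds if $c_\kappa s\ge p$, because $\cA\setminus S$ is then empty. From $z_S-b^*=(z-b^*)_{S\cup\cA}-z_{\cA\setminus S}$ we get
\[
\|z_S-b^*\|\le(1+\kappa^{-1})\|(z-b^*)_J\| ,
\]
a simple version of the hard thresholding bounds in \cite{JTK,SL}. Next,
\[
z-b^*=(I-K^{-2}\Sigma)(b_t-b^*)+K^{-2}(\ty-\Sigma b^*)+K^{-2}(\Sigma b_t-\widehat g_t).
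\]
The vector $b_t-b^*$ is supported on $J$, and the $J\times J$ block of $I-K^{-2}\Sigma$ has norm at most $1-\kappa^{-1}$. The projection $\Pi$ is nonexpansive, and $\|\Pi b^*-b^*\|\le\zeta/\phi$ by \eqref{radius}. Together these give
\[
\|b_{t-1}-b^*\|\le q\|b_t-b^*\|+C\zeta+C\|\widehat g_t-\Sigma b_t\|_{(s)} .
\]
Iterating and using \eqref{grad},
\[
\|b_0-b^*\|\le q^T\|b^*\|+\frac{C\zeta}{1-q}+CR\sqrt{\Psi/\nr}\sum_{t\ge1}q^{(t-1)/2}\sqrt{1+t} .
\]
The series converges. By the definition of $T$, we have $N_{T+1}<\log p+u+T+1$, so $q^T\nr\le C(T+2)(\log p+u)$. Since $(T+2)q^T\le C$, it follows that $q^{2T}\le C\Psi/\nr$. This includes the case $T=0$. Finally, \eqref{radius} and $\Psi\le\nr$ give $\|b_0-b^*\|\le C(\zeta+\|b^*\|\sqrt{\Psi/\nr})$, which proves (i).

(ii) Condition on $\Delta=\widehat\beta^{(s)}-b^*$, assumed nonzero. Then
\[
\E\exp\{\|\bfX_{\mathrm{new}}\Delta\|^2/(K^2\|\Delta\|^2)\}\le2^{n_{\mathrm{new}}}.
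\]
So $\|\bfX_{\mathrm{new}}\Delta\|^2\le K^2\|\Delta\|^2(n_{\mathrm{new}}+u)$ with probability at least $1-e^{-u}$. Combine this with (i). \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{adapt}.}
Let $s$ attain the minimum in the statement, let $\mathcal R_*$ be the minimum value, and put $b=\widehat\beta^{(s)}$. Apply Theorem~\ref{main} to the $\lceil\nr/2\rceil$ training rows, with $\cA$ indexing the $s$ largest entries of $\beta^*$. The number $k$ is still an effective degree for this smaller panel. With probability at least $1-5e^{-u}$, both \eqref{marg} and $\|b-\beta^*\|^2\le C\mathcal R_*$ hold.

Put $U=\log p+u$, $N=\lfloor\nr/2\rfloor\ge32\kappa^2U$ and $\varepsilon=2K^2\sqrt{2U/N}\le\phi/2$. For fixed $v$ and $w$, Lemma~\ref{prod} and Chernoff's bound give
\[
|v^T(\widehat\Sigma_{\mathrm v}-\Sigma)w|\le\varepsilon\|v\|\|w\|
\]
with probability at least $1-3e^{-U}$. The candidates are independent of $\widehat\Sigma_{\mathrm v}$. So, with probability at least $1-6e^{-u}$, this holds for all $2p$ pairs with $v=\widehat\beta^{(s')}-b$ and $w\in\{v,b\}$.

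Let $\Delta=\widehat\beta^{(\widehat s)}-b$. Its support is covered by $c_\kappa$ sets of size $\widehat s$ and $c_\kappa$ sets of size $s$. By \eqref{marg},
\[
2|\Delta^T(\ty-\Sigma\beta^*)|\le\tfrac\phi4\|\Delta\|^2+\mathrm{pen}(\widehat s)+\mathrm{pen}(s).
\]
By \eqref{select},
\begin{align*}
\mathrm{pen}(s)-\mathrm{pen}(\widehat s)&\ge L(b+\Delta)-L(b)\\
&=\Delta^T\widehat\Sigma_{\mathrm v}\Delta
+2\Delta^T\{(\widehat\Sigma_{\mathrm v}-\Sigma)b+\Sigma(b-\beta^*)-(\ty-\Sigma\beta^*)\}.
\end{align*}
Since $\Delta^T\widehat\Sigma_{\mathrm v}\Delta\ge\phi\|\Delta\|^2/2$, we conclude that
\[
\tfrac\phi4\|\Delta\|^2\le2\,\mathrm{pen}(s)+2\|\Delta\|\big(\varepsilon\|b\|+K^2\|b-\beta^*\|\big).
\]
Now $\varepsilon^2\le C\min(1,\Psi_{s,k}/\nr)$ and $\|b\|\le\|\beta^*\|+\|b-\beta^*\|$. Hence $\|\Delta\|^2\le C\mathcal R_*$, and the theorem follows. \hfill$\Box$

\medskip
The lower bound needs a reduction to testing and a Gaussian identity. For an integer $1\le r\le p/512$, put $Q=\lfloor p/(2r)\rfloor\ge256$. Since $ep/r\le4eQ\le Q^2$, we have $\log Q\ge\frac12\log(ep/r)$. Fix $r$ disjoint groups of $Q$ coordinates. A word $\omega\in\{1,\dots,Q\}^r$ picks one coordinate from each group; call the resulting set $U_\omega$.

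\begin{lemma}\label{test}
For each $\omega$, let $P_\omega$ be the law of the data under a mixture of models. Suppose that in each of these models $|\beta_j^*|\ge\mu$ on $U_\omega$ and $\beta^*_j=0$ elsewhere in the groups. If some law $P_0$ satisfies $\int(dP_\omega/dP_0)^2dP_0\le Q^{r/8}$ for all $\omega$, then every estimator has $\Prob(\|\widehat\beta-\beta^*\|^2\ge r\mu^2/4)\ge1/2$ in at least one of the models.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{test}.}
Let $\omega$ be uniform, and let $\widehat\omega$ pick a largest $|\widehat\beta_j|$ in each group. A group with a wrong pick contributes at least $\min_{x\ge0}\{x^2+(\mu-x)_+^2\}=\mu^2/2$ to the squared error. Consider the event that at least $r/2$ picks are right. If the data are drawn from $P_0$ independently of $\omega$, its probability is at most $2^rQ^{-r/2}\le Q^{-3r/8}$. If they are drawn from $P_\omega$, the Cauchy--Schwarz inequality bounds it by $(Q^{r/8}Q^{-3r/8})^{1/2}\le1/2$. \hfill$\Box$

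\medskip
Let $f_0,f,f'$ be the centered Gaussian densities with covariances $V$, $V+\Delta$ and $V+\Delta'$. Suppose that $V^{-1/2}\Delta V^{-1/2}$ and $V^{-1/2}\Delta'V^{-1/2}$ have norm less than one. We use the standard identity
\begin{equation}\label{gauss}
\int ff'/f_0=\det(I-V^{-1}\Delta V^{-1}\Delta')^{-1/2}.
\end{equation}
To check it, reduce to $V=I$, evaluate the Gaussian integral, and use
$(I+\Delta)\{(I+\Delta)^{-1}+(I+\Delta')^{-1}-I\}(I+\Delta')=I-\Delta\Delta'$.

The covariance matrices below have a random sparse off-diagonal block, as in Cai and Zhou \cite{CZ}. In addition, we hide the location of its rows and hold $\Sigma\beta^*$ and $\mathrm{Var}(Y)$ fixed. The marginal statistics then amount to a single Gaussian observation, however large $n$ is.

\medskip\noindent\textbf{Proof of Theorem~\ref{lower}.}
Put $\ell=\log(ep/s)$ and $s_0=\min(\lfloor s/2\rfloor,\lfloor p/512\rfloor)$. Then $s_0\ge\max(1,s/1024)$ and $H_s\asymp s\ell$. All implied constants in this proof are absolute. It suffices to prove the lower bounds $c\min(B^2,\sigma^2s\ell/n)$ and $cB^2\min(1,\Psi_{s,k}/\nr)$ separately.

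\emph{Step 1: the study term.}
Take $r=s_0$, $\Sigma=I$, $\beta^*=\mu\one_{U_\omega}$ and noise variance $\sigma^2-r\mu^2$, where
\[
r\mu^2=\min\{B^2/4,\ \sigma^2r\log Q/(16n)\}.
\]
Reveal all of $(\bfX,\bfy)$, and let $P_0$ have $\Sigma=I$, $\beta^*=0$ and noise variance $\sigma^2$. By \eqref{gauss} applied to $(X,Y/\sigma)$, the second moment in Lemma~\ref{test} equals $(1-r\mu^2/\sigma^2)^{-n}\le e^{2nr\mu^2/\sigma^2}\le Q^{r/8}$. Since $r\log Q\gtrsim s\ell$, the lemma gives the first bound.

\emph{Step 2: the models for the panel term.}
Take positive integers $d,D\le k-1$ and $m$ such that $r=D\lceil m/2\rceil$ and $t=dm$ are both at most $s_0$. Take $h>0$ with $h^2dD\le1/4$. Fix a set $S$ of $t$ coordinates outside the $r$ groups, and split it into $d$ blocks of size $m$.

Draw an $r\times t$ matrix $A$ row by row. In each block independently, the new row puts the value $h$ in one column, chosen uniformly among those used fewer than $D$ times so far. Its other entries are zero. A block never has more than $\lfloor(r-1)/D\rfloor<m/2$ unavailable columns. Each row of $A$ has $d$ nonzero entries and each column at most $D$, so $\|A\|^2\le h^2dD\le1/4$.

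Let $\Delta$ be the symmetric $p\times p$ matrix with $A$ in the block $U_\omega\times S$, $A^T$ in the block $S\times U_\omega$, and zeros elsewhere. Set
\[
\Sigma=I+\Delta,\qquad\gamma=\frac{B}{2\sqrt t}\one_S,\qquad\beta^*=\Sigma^{-1}\gamma,\qquad
\mathrm{Var}(\epsilon)=\sigma^2-\gamma^T\Sigma^{-1}\gamma\ge\sigma^2/2 .
\]
The vector $\beta^*$ is supported on $S\cup U_\omega$ and has norm at most $B$, so the model belongs to $\Theta(s,k,B,\sigma)$. In the rest of the proof, subscripts $S$ and $U_\omega$ denote subvectors. We have $\beta^*_S=(I-A^TA)^{-1}\gamma_S\ge\gamma_S$ entrywise, and $\beta^*_{U_\omega}=-A\beta^*_S$. Thus $|\beta_j^*|\ge\mu:=Bhd/(2\sqrt t)$ on $U_\omega$, and
\begin{equation}\label{sep}
r\mu^2\ge B^2h^2dD/8 .
\end{equation}
Let $P_\omega$ be the mixture over $A$.

\emph{Step 3: the marginal statistics.}
In all these models $\bfy\sim N(0,\sigma^2I)$ and $\mathrm{Cov}(X,Y)=\gamma$. Put $V=I-\gamma\gamma^T/\sigma^2$. Given $\bfy$, the rows of $\bfX$ are independent with laws $N(\gamma y_i/\sigma^2,V+\Delta)$. Hence
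\[
z=(n\ty-\gamma\|\bfy\|^2/\sigma^2)/\|\bfy\|
\]
has law $N(0,V+\Delta)$ and is independent of $\bfy$. The data are equivalent to $(\bfy,z,\Xr)$. Let $P_0$ be their law when $\Delta=0$.

Let $W$ be the inverse of the $S\times S$ block of $V$. By its Neumann series, $W$ is symmetric, $W\ge I$ entrywise, and its row sums equal $\{1-B^2/(4\sigma^2)\}^{-1}\le4/3$. In particular $\|V^{-1/2}\Delta V^{-1/2}\|\le2/3$. Let $A'$ be an independent copy of $A$, with associated matrix $\Delta'$. On $S\cup U_\omega$, the matrix $V^{-1}\Delta V^{-1}\Delta'$ is block diagonal with blocks $WA^TA'$ and $AWA'^T$. Both have the same nonzero eigenvalues as $WA'^TA$. So \eqref{gauss} gives
\begin{align*}
\int(dP_\omega/dP_0)^2dP_0&=\E\big[\det(I-A'^TA)^{-\nr}\det(I-WA'^TA)^{-1}\big]\\
&\le\E\det(I-WA'^TA)^{-2\nr}.
\end{align*}
The inequality holds because $-\log\det(I-\Gamma)=\sum_{j\ge1}\mathrm{tr}(\Gamma^j)/j$ is nonnegative and entrywise increasing on nonnegative matrices with row sums less than one.

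\emph{Step 4: the determinant.}
Let $a_i^T$ and $a_i'^T$ be the rows of $A$ and $A'$, and put
\[
\Gamma_i=W\sum_{j\le i}a_j'a_j^T,\qquad w_i=(I-\Gamma_{i-1})^{-1}Wa_i' .
\]
Each $\Gamma_i$ is nonnegative, with row and column sums at most $\frac43h^2dD\le\frac13$. Therefore $w_i\ge0$, $\|w_i\|_\infty\le2h$ and $\|w_i\|_1\le2hd$. In particular $0\le a_i^Tw_i\le2h^2d\le1/2$. By the matrix determinant lemma,
\[
\det(I-\Gamma_r)^{-2\nr}=\prod_{i=1}^r(1-a_i^Tw_i)^{-2\nr}\le\prod_{i=1}^re^{4\nr a_i^Tw_i}.
\]
Put $\alpha=8\nr h^2$. Condition on $A'$ and $a_1,\dots,a_{i-1}$, which determine $w_i$. Then $4\nr a_i^Tw_i=\alpha(x_1+\dots+x_d)$, where $x_j\in[0,1]$ is the entry of $w_i/(2h)$ at the column chosen in block $j$. The $x_j$ are conditionally independent. Each column is chosen with probability at most $2/m$, so their conditional means add up to at most $2d/m$. Using $e^{\alpha x}\le1+(e^\alpha-1)x$ on $[0,1]$, we see that the conditional mean of $e^{4\nr a_i^Tw_i}$ is at most $\exp\{2d(e^\alpha-1)/m\}$. It is also at most $e^{\alpha d}$. Taking conditional expectations for $i=r,\dots,1$ in turn,
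\[
\int(dP_\omega/dP_0)^2dP_0\le\exp\big[rd\min\{\alpha,\,2(e^\alpha-1)/m\}\big].
\]
This is at most $Q^{r/8}$ whenever
\[
\alpha\le\alpha_*:=\max\Big\{\frac{\log Q}{8d},\ \log\Big(1+\frac{m\log Q}{16d}\Big)\Big\}.
\]
Choose $h^2=\min\{\alpha_*/(8\nr),1/(4dD)\}$. Lemma~\ref{test} and \eqref{sep} give the lower bound $cB^2\min(1,dD\alpha_*/\nr)$.

\emph{Step 5: the choice of $d$, $D$ and $m$.}
It remains to arrange that $dD\alpha_*\gtrsim\Psi_{s,k}$. Take $D=\min(k-1,s_0)$. The choice $d=m=1$ has $r=D$ and gives
\begin{equation}\label{first}
dD\alpha_*\gtrsim D\log(ep/D).
\end{equation}
If $k-1\ge s_0$, this is at least of order $s\ell\gtrsim\Psi_{s,k}$, as required.

Otherwise $D=k-1\ge k/2$, and we may also choose $d=D$ and $m=\lfloor s_0/D\rfloor$. Then $m\log Q/d\gtrsim s\ell/k^2$, so
\begin{equation}\label{second}
dD\alpha_*\gtrsim k^2\log(1+s\ell/k^2).
\end{equation}
If $k^2\ge s\ell$, the right side is again at least of order $s\ell$. If $k^2<s\ell$, it is of order $k^2\log(e+H_s/k^2)$. In that case $k<\sqrt p$, because $s\ell\le p$, so the right side of \eqref{first} is of order $k(\log p+3)$. The better of the two choices gives $dD\alpha_*\gtrsim\Psi_{s,k}$. This proves the theorem.

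For the last assertion of Remark~\ref{rem:minimax}, take $d=D=s_0$ and $m=1$. The columns of $\Sigma$ then have $\ell_1$ norm at most $1+hD\le3/2$, while $dD\alpha_*\ge s_0\log Q/8\gtrsim H_s$. \hfill$\Box$

\end{document}
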